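# On approximation of deep neural networks by the activation pattern of the highest layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a random deep ReLU network can be approximated by constant or linear functions that are switched on and off by the nodes at its highest layer. Kim and Kim (2018) proposed these approximations for networks whose highest layer is the narrowest. With $p$ inputs, $m$ nodes at the highest layer and $L\ge2$ hidden layers, we prove that the relative squared error is at least of order $m^{-3/p}$, however wide the lower layers are and however the coefficients are chosen. For Gaussian weights and $p\ge3$ this rate is attained, even when the switches are taken from an independent network. When $p$ grows and $m=p^\alpha$, the approximations explain a fraction $O(\sqrt{1+\alpha}/L)$ of the variance of a Gaussian network, and this order is sharp for $1<\alpha\le L^2$.

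## 1 Introduction

A deep neural network (DNN) with ReLU activation is piecewise linear, and its gradient changes where a node switches on or off. Montúfar et al. (2014) count the linear pieces. For random parameters, Hanin and Rolnick (2019) and Özkan and Hirsch (2026) measure the activation boundaries, and Dirksen et al. (2025) determine the size of the largest gradient.

Kim and Kim (2018) ask which boundaries matter. They prove that the largest gradient differences of a random DNN occur at the layer with the fewest nodes. When this is the highest layer, they infer that the gradient differences at the other layers can be neglected, and they propose to approximate the network by a nodewise linear or nodewise constant function. Their explanation of invariance rests on this step, which they support by experiments but not by an error bound.

In this paper, we find the best possible error of these approximations. In fixed dimension $p$, the relative squared error is at least of order $m^{-3/p}$, where $m$ is the width of the highest layer. This holds in the model of Kim and Kim, including when the lower layers are so wide that their gradient differences are arbitrarily small. For Gaussian weights and $p\ge 3$ we prove a matching upper bound, which also holds for the activation pattern of an unrelated network. In high dimension, no polynomial width makes the error vanish, and explaining a fixed fraction of the variance takes $p^{\Omega(L^2)}$ nodes.

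The closest results concern linear approximation and random features. The same exponent occurs in the Kolmogorov widths of shallow ReLU networks (Siegel and Xu, 2024). Bach (2017b) bounds the error of random features by kernel eigenvalues, up to logarithmic factors. Yehudai and Shamir (2019) and Ghorbani et al. (2021) prove limitations of shallow random features in high dimension, and the latter show that such features fit only polynomials of low degree. Daniely et al. (2023) approximate random DNNs by polynomials, and Fiat et al. (2019) study networks whose switches are independent of their linear parts.

In those lower bounds the target is either a worst case or independent of the features. Here the target and the features are built from the same weights. The difference is essential: with one hidden layer, the nodewise linear approximation is exact. Our results show that this advantage is lost as soon as there is a second hidden layer. They also allow lower layers that are only slightly wider than the highest one.

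Section 2 defines the approximations and states the results. Section 3 concludes, and all proofs are in the Appendix.

## 2 Nodewise Approximation of Deep Neural Networks

### 2.1 Nodewise polynomial functions

Let $\mu$ be the uniform distribution on $\mathcal X=[-1,1]^p$, and let $\sigma(z)=\max(z,0)$. Starting from $h^{(0)}=x$, define
$$z_j^{(l)}=b_j^{(l)}+w_j^{(l)T}h^{(l-1)},\qquad h_j^{(l)}=\sigma(z_j^{(l)}),\qquad j\le n_l,\ l\le L,$$
and $f=\beta_0+\beta^Th^{(L)}$. Throughout, $L\ge2$, and we write
$$m=n_L,\qquad n=\min_{l<L}n_l .$$
All parameters are independent with a common symmetric distribution $G$ whose density is at most $Ce^{-ct^2}$. This includes every distribution allowed by Kim and Kim (2018), as well as the Gaussian.

Let $V_d$ be the space of the functions
$$\hat f(x)=\theta_0+\sum_{j=1}^{m}q_j(x)\,I\big(z_j^{(L)}(x)\ge0\big),\tag{1}$$
where the $q_j$ are polynomials of degree at most $d$. The approximations (2) and (3) of Kim and Kim belong to $V_1$ and $V_0$, respectively. The best relative squared error is
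$$e_d=\frac{\min_{\hat f\in V_d}\|f-\hat f\|^2_{L^2(\mu)}}{\mathrm E\,\mathrm{Var}_\mu(f)}.$$
The minimizer may depend on all the parameters. Thus $1-\mathrm Ee_d$ is the largest fraction of the expected variance that (1) can explain.

For comparison, define $\tilde e_0$ like $e_0$, with the indicators in (1) taken from an independent copy of the whole network.

### 2.2 Approximation error in fixed dimension

The first theorem is our main lower bound.

**Theorem 1.** *Fix $p\ge1$, $L\ge2$, $d\ge0$ and $G$. There are $c,C>0$ such that, whenever $n\ge Cm$,*
$$\Pr\{e_d\ge c\,m^{-3/p}\}\ge1-Ce^{-cm}.$$

The next theorem shows that the exponent is exact. Its widths are those considered by Kim and Kim, with the highest layer the narrowest.

**Theorem 2.** *Let $G=N(0,1)$, and fix $p\ge3$ and $L\ge2$. Let $n_l=\lceil m^{a_l}\rceil$ with fixed $a_l>1$ for $l<L$. As $m\to\infty$,*
$$\max(\mathrm Ee_0,\mathrm E\tilde e_0)\le m^{-3/p+o(1)}.$$
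*If all $a_l>3$, the right side can be replaced by $Cm^{-3/p}$.*

Since $e_d\le e_0$, we obtain $\mathrm Ee_d\asymp m^{-3/p}$ for every fixed $d$ in the second case. Polynomial coefficients on the network's own pattern therefore gain at most a constant factor over constant coefficients on an unrelated pattern.

### 2.3 Approximation error in high dimension

The rate $m^{-3/p}$ suggests that the error does not vanish when $p$ is large. In fact, very little of a deep network is explained.

**Theorem 3.** *Let $G=N(0,1)$, and fix $L\ge2$, $\alpha>0$ and $d\in\{0,1\}$. Let $p\to\infty$ with $m=\lceil p^\alpha\rceil$ and $n/(mp^{2d})\to\infty$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) $\liminf \mathrm Ee_d>0$, and*
$$\limsup\,(1-\mathrm Ee_d)\le C\frac{\sqrt{1+\alpha}}{L}.$$

*(ii) If $\alpha>1$, then*
$$\liminf\,(1-\mathrm Ee_0)\ge c\min\Big(1,\frac{\sqrt\alpha}{L}\Big),$$
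*and the same holds for $\tilde e_0$.*

### 2.4 Remarks

Here is a heuristic reason why the lower layers cannot be neglected. After normalization, a gradient difference at layer $l$ has size about $n_l^{-1/2}$, and a segment of length $r$ crosses about $n_lr$ boundaries of that layer. Together they change the gradient by about $\sqrt r$, whatever $n_l$ is. So $f$ differs from a linear function by about $r^{3/2}$ on a cube of side $r$. The proof of Theorem 1 shows that $m$ switches cannot remove this error below the scale $r=m^{-1/p}$.

Even this slow rate requires fitting the coefficients jointly. The most direct reading of the nodewise linear approximation takes $q_j$ to be an affine piece of $\beta_jz_j^{(L)}$ along the boundary of node $j$. Such a choice is inconsistent.

**Proposition 1.** *Under the assumptions of Theorem 1, suppose that $q_j=\beta_j\tilde q_j$ in (1), where the $\tilde q_j$ depend only on the hidden layers. Then $\mathrm E\|f-\hat f\|^2_{L^2(\mu)}\ge c\,\mathrm E\,\mathrm{Var}_\mu(f)$.*

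These results do not contradict the theorem of Kim and Kim on the largest gradient difference. They limit what can be deduced from it.

## 3 Concluding Remarks

We have shown that the layer with the largest gradient differences need not describe a random DNN well. Its activation pattern gives the same approximation rate as that of an independent network. The good accuracy that Kim and Kim observe for trained classifiers thus calls for an explanation that uses training or the classification loss.

Some cases remain open. Theorems 2 and 3 are proved for Gaussian weights only. We have not proved a matching upper bound for $p\le2$, nor removed the $o(1)$ when some $a_l\le3$. We also do not know whether the extra factor $p^2$ in the widths is needed in Theorem 3 for $d=1$.

## A Appendix

### A.1 Notation

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on the quantities fixed in the statement being proved. We identify a kernel with its integral operator, and $P_U$ is the orthogonal projection onto $U$.

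Let $v_G$ be the variance of $G$, and put $s_1=v_G^{1/2}$ and $s_{l+1}=(v_Gn_l/2)^{1/2}s_l$. We divide $z_j^{(l)}$ by $s_l$ and $f$ by $s_{L+1}$, keeping their names. This does not change $e_d$. Now
$$H^{(0)}=(1,x),\qquad z_j^{(l)}=\langle\xi_j^{(l)},H^{(l-1)}\rangle,\qquad H^{(l)}=\big(c_l,\sqrt{2/n_l}\,\sigma(z^{(l)})\big),$$
where $0<c_l\lesssim n_l^{-1/2}$. The entries of the $\xi_j^{(l)}$ are independent, symmetric and sub-Gaussian, with variance one and bounded density.

Write $z_j=z_j^{(L)}$, $\phi_j=\sigma(z_j)$ and $\chi_j=I(z_j\ge0)$, and omit the index when $j=1$. Let $\mathcal F$ be generated by the first $L-1$ layers. The output is
$$f=c_L\xi_0+\sqrt{2/m}\,\sum_j\xi_j\phi_j .$$
If a subspace $V$ contains the constants and is determined by variables independent of the output weights, then
$$\mathrm E\,\mathrm{dist}^2(f,V)=\frac2m\sum_j\mathrm E\,\mathrm{dist}^2(\phi_j,V).\tag{2}$$

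For a unit vector $h$, both $\langle\xi_j^{(l)},h\rangle^2$ and $2\sigma(\langle\xi_j^{(l)},h\rangle)^2$ are subexponential with mean one. By induction, $\|H^{(l)}(x)\|/\|(1,x)\|$ and $\|\partial_iH^{(l)}(x)\|$ have bounded moments of every order. Symmetry and the identity $\sigma(a)-\sigma(-a)=a$ give $\mathrm E(f(x)-f(y))^2\ge2^{-L}\|x-y\|^2$. Hence $\mathrm E\,\mathrm{Var}_\mu(f)\asymp1$ for fixed $p$.

### A.2 Proofs of Theorem 1 and Proposition 1

If a node is active on a whole cube, its own indicator carries no information there. This observation lets us remove the dependence between the target and the features.

The characteristic function of $z_1^{(1)}(x)$ has the form $\varphi(t)\prod_i\varphi(tx_i)$ with $\varphi\in L^2$. So its density is jointly continuous in its argument and in $x$ when $x_1\ne0$. At $x=(1,0,\dots,0)$, the density at zero is $(2\pi)^{-1}\int\varphi^2>0$. We can therefore fix a cube $B_0\subset\mathcal X$ such that
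$$\Pr\{|z_1^{(1)}(x)|\le t\}\gtrsim t\qquad(x\in B_0,\ 0<t\le1).\tag{3}$$

**Lemma 1.** *There is a fixed cube $B\subset B_0$ such that, with probability at least $1-Ce^{-cn}$,*
$$\Pr\{z>0\text{ on }B\mid\mathcal F\}\ge c.$$

**Proof.** Let $B$ have center $x_0$ and side $b$, and write $H=H^{(L-1)}$. Apply Bernstein's inequality at each layer. For each $x$, we have $\|H(x)\|\ge c$ and $\max_i\|\partial_iH(x)\|\le C$ outside an event of probability $Ce^{-cn}$. By the moment bounds and Markov's inequality, the average of $\max_i\|\partial_iH\|^{2p}$ over $B$ is then bounded outside an event of probability $Ce^{-cn}$. None of these constants depends on $b$.

Outside the exceptional events, symmetry and the Paley–Zygmund inequality give $\Pr\{z(x_0)\ge c\mid\mathcal F\}\ge c$. Morrey's inequality gives $\mathrm E[\sup_B|z-z(x_0)|\mid\mathcal F]\le Cb$. Take $b$ small. $\square$

**Lemma 2.** *Let $M\ge1$ be an integer and $n\ge CM$. With probability at least $1-Ce^{-cn}$, every subspace $U\subset L^2(B)$ of dimension at most $M$ satisfies*
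$$\Pr\{\mathrm{dist}^2_{L^2(B)}(z,U)<cM^{-3/p}\mid\mathcal F\}\le2e^{-cM}.$$

**Proof.** For $\psi\in L^2(B)$, put $H_l^*\psi=\int_B\psi H^{(l)}dx$. Divide $B$ into $N\asymp r^{-p}$ cubes $Q$ of side $r$ and center $x_Q$. We will find a large subspace on which $\|H_l^*\psi\|^2\gtrsim r^{p+3}\|\psi\|^2$.

**[Step 1] One node at the first layer.** Choose a smooth radial $\psi_0$ of unit norm, supported in $\{\|y\|<1/2\}$. We require it to be orthogonal to the polynomials of degree at most $p+3$ but not to $\|y\|$. This is possible because $\|y\|$ is not a polynomial in $\|y\|^2$. The functions $\psi_Q=r^{-p/2}\psi_0((\cdot-x_Q)/r)$ are orthonormal.

For a unit vector $e$, let $\gamma(a)=\int\psi_0(y)\sigma(a+e^Ty)\,dy$. This function is continuous, does not depend on $e$, vanishes for $|a|\ge1/2$, and satisfies $\gamma(0)\ne0$. For a first-layer node $\zeta(x)=b+w^Tx$, define $Y\in\mathbb R^N$ by
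$$Y_Q=r^{-(p+3)/2}\langle\psi_Q,\sigma(\zeta)\rangle\,I_w=r^{-1/2}\|w\|\,\gamma\Big(\frac{\zeta(x_Q)}{r\|w\|}\Big)I_w,$$
where $I_w=I(1/R\le\|w\|\le R)$ and $R$ is a large constant. We claim that
$$\|Y\|^2\lesssim N,\qquad \mathrm E\|Y\|^2\gtrsim N,\qquad \mathrm EYY^T\preceq CI.\tag{4}$$

The first bound holds because a hyperplane meets $O(r^{1-p})$ cubes.

Since $b$ has bounded density, $\Pr\{|\zeta(x_Q)|\le t,\,I_w=0\}\le Ct\Pr\{I_w=0\}$. For large $R$, (3) therefore remains true after intersecting with $\{I_w=1\}$. Taking $t$ to be a small multiple of $r$ gives $\mathrm EY_Q^2\gtrsim1$, which is the second bound.

For the third, let $\psi=\sum a_Q\psi_Q$ and $F_e(s)=\int\psi(x)\sigma(e^Tx-s)\,dx$. The function $F_e$ has compact support, and $\widehat F_e(t)=-\widehat\psi(te)/t^2$. The density of $(b,w)$ is at most $Ce^{-c\|w\|^2}$. Polar coordinates and Plancherel's theorem give
$$\mathrm E\langle\psi,\sigma(\zeta)\rangle^2\lesssim\iint F_e(s)^2\,ds\,de\lesssim\int\frac{|\widehat\psi(\omega)|^2}{\|\omega\|^{p+3}}\,d\omega\lesssim r^{p+3}\sum a_Q^2 .$$
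In the last step we rescale by $r$ and use that the periodization of $|\widehat\psi_0(\omega)|^2\|\omega\|^{-p-3}$ is bounded. This proves (4).

**[Step 2] The whole first layer.** For a positive semidefinite matrix $A$, let $\Xi(A)=\sum_i\min(\lambda_i(A),1)$. This function is concave. If $A$ is the average of $N$ independent copies of $YY^T$, then (4) gives $\mathrm E\,\mathrm{tr}A\gtrsim N$ and $\mathrm E\,\mathrm{tr}A^2\lesssim N$. Since $\min(\lambda,1)\ge\epsilon\lambda-\epsilon^2\lambda^2$ for $0<\epsilon\le1$, we get $\mathrm E\,\Xi(A)\gtrsim N$. By interlacing, replacing one copy changes $\Xi(A)$ by at most one.

Split the first layer into $\lfloor n_1/N\rfloor$ such blocks. By McDiarmid's inequality, the average of their values of $\Xi$ is at least $cN$ with probability $1-e^{-cn_1}$. By concavity, the average of their matrices then has at least $cN/2$ eigenvalues above $c/2$.

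Choose $N\asymp M$ with a sufficiently large ratio. We obtain a subspace $\Psi$ of dimension $2M$, determined by the first layer, on which
$$\|H_l^*\psi\|^2\gtrsim r^{p+3}\|\psi\|^2\tag{5}$$
holds for $l=1$.

**[Step 3] The intermediate layers.** We use the small-ball method of Koltchinskii and Mendelson (2015). Condition on the first $l-1$ layers. A node $\zeta=\langle\xi,H^{(l-1)}\rangle$ satisfies
$$\langle\psi,\sigma(\zeta)\rangle-\langle\psi,\sigma(-\zeta)\rangle=\langle\xi,H_{l-1}^*\psi\rangle .$$
By symmetry and the Paley–Zygmund inequality, $|\langle\psi,\sigma(\zeta)\rangle|\ge\|H_{l-1}^*\psi\|/4$ with probability at least a constant $c_0$.

The sets $\{g:|\langle\psi,g\rangle|\ge t\}$ with $\psi\in\Psi$ and $t\ge0$ have VC dimension $O(M)$. Since $n_l\ge CM$, the VC inequality shows that with probability $1-Ce^{-cn_l}$, for every $\psi\in\Psi$, this event occurs for at least $c_0n_l/2$ nodes. Hence (5) passes from $l-1$ to $l$, and so holds for $l=L-1$.

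**[Step 4] The highest layer.** Let $\Psi'=\Psi\cap U^\perp$ and $E=H_{L-1}^*\Psi'$. Both have dimension at least $M$. Writing $z=\langle\xi,H^{(L-1)}\rangle$, we get from (5)
$$\mathrm{dist}^2(z,U)\ge\sup_{\psi\in\Psi'}\frac{\langle\xi,H_{L-1}^*\psi\rangle^2}{\|\psi\|^2}\gtrsim r^{p+3}\|P_E\xi\|^2 .$$
By the Hanson–Wright inequality, $\|P_E\xi\|^2\ge M/2$ with probability at least $1-2e^{-cM}$. Finally, $r^{p+3}M\asymp M^{-3/p}$. $\square$

**Proof of Theorem 1.** Let $U_j\subset L^2(B)$ be spanned by the polynomials $q$ of degree at most $d$ and by the functions $q\chi_i$ and $\phi_i$ with $i\ne j$. Its dimension is $O(m)$, and it is independent of $z_j$ given $\mathcal F$. Call $j$ *good* if $z_j>0$ on $B$.

By Lemmas 1 and 2, the following hold with probability $1-Ce^{-cm}$. There are $K\ge cm$ good indices, and $\mathrm{dist}^2(z_j,U_j)\gtrsim m^{-3/p}$ for every $j$. For a good $j$, we have $\phi_j=z_j$ and $q\chi_j=q$ on $B$. Therefore
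$$\mathrm{dist}^2_{L^2(\mu)}\big(\phi_j,\ V_d+\mathrm{span}\{\phi_i:i\ne j\}\big)\gtrsim m^{-3/p}.$$

Fix such hidden layers and relabel the good indices as $1,\dots,K$. Project $\phi_1,\dots,\phi_K$ onto the orthogonal complement of $V_d+\mathrm{span}\{\phi_i:i>K\}$ and apply Gram–Schmidt. The resulting orthonormal functions $\psi_j\perp V_d$ satisfy
$$\langle f,\psi_j\rangle=\sqrt{2/m}\,\Big(d_j\xi_j+\sum_{j<i\le K}d_{ji}\xi_i\Big),\qquad d_j^2\gtrsim m^{-3/p}.$$
Reveal $\xi_K,\dots,\xi_1$ in this order. Their density is bounded, so each bracket exceeds $c|d_j|$ in absolute value with conditional probability at least $1/2$. With probability $1-e^{-cK}$ this happens at least $K/4$ times. Bessel's inequality then gives $\mathrm{dist}^2(f,V_d)\gtrsim m^{-3/p}$. $\square$

**Proof of Proposition 1.** Absorb the normalization into $\tilde q_j$. Averaging over the output weights gives
$$\mathrm E\|f-\hat f\|^2\ge\frac2m\sum_j\mathrm E\,\mathrm{Var}_\mu(\phi_j-\tilde q_j\chi_j).$$
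For a good $j$, this variance is at least a constant times the squared $L^2(B)$ distance from $z_j$ to the polynomials of degree at most $d$. Apply Lemma 1, and Lemma 2 with $M$ a large constant. With probability bounded below, $j$ is good and this distance is bounded below. $\square$

### A.3 Two lemmas on Gaussian networks

From now on $G=N(0,1)$. Extend the network to $u=(u_0,\dots,u_p)\in\mathbb R^{p+1}$ by putting $H^{(0)}=u$ and replacing $c_l$ by $c_lu_0$. The extension is positively homogeneous and agrees with the network at $u=(1,x)$.

Standard Gaussians $Z,Z'$ with correlation $\cos\theta$ satisfy (Cho and Saul, 2009)
$$\Pr\{Z,Z'\ge0\}=\frac14+\frac{\arcsin(\cos\theta)}{2\pi},\qquad 2\mathrm E\sigma(Z)\sigma(Z')=\kappa(\cos\theta):=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
The series $\kappa(s)=1/\pi+s/2+\cdots$ has nonnegative coefficients, and all even ones are positive. Let $\kappa_l(s)=\sum_t\pi_{l,t}s^t$ be its $l$-fold composition. Then $\kappa_l-2^{1-l}\kappa$ also has nonnegative coefficients.

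The map $\Theta(\theta)=\arccos\kappa(\cos\theta)$ is Lipschitz from $[0,\pi]$ to $[0,\pi/2]$. It satisfies $c\theta\le\Theta(\theta)<\theta$ for $\theta>0$, and
$$\Theta(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3).\tag{6}$$
For unit vectors $u,u'$, let $\theta_l=\arccos\kappa_l(u^Tu')$, and let $\hat\theta_l$ be the angle between $H^{(l)}(u)$ and $H^{(l)}(u')$. The following concentration estimate is standard; compare Daniely et al. (2016).

**Lemma 3.** *For $l<L$ and $0<\delta<1$, with constants depending only on $L$,*
$$\Pr\big\{|\|H^{(l)}(u)\|-1|>\delta\ \text{ or }\ |\hat\theta_l-\theta_l|>\delta\big\}\le Ce^{-cn\delta^2}.$$

**Proof.** We may assume $\delta\ge Cn^{-1/2}$. Feed two unit vectors at angle $\theta$ into one layer, and first omit its bias coordinate. By Bernstein's inequality, outside an event of probability $Ce^{-cn\delta^2}$, the images have norms $1+O(\delta)$ and squared distance $2-2\kappa(\cos\theta)+O(\delta\theta^2)$. Their angle is thus $\Theta(\theta)+O(\delta)$. The bias coordinate adds an error $O(n^{-1/2})$. Iterate, using homogeneity and the Lipschitz property of $\Theta$, and rescale $\delta$. $\square$

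The $\pi_{l,t}$ are the generation-size probabilities of a branching process (Liang and Tran-Bach, 2022). We need the following estimates for them.

**Lemma 4.** *For $l,k\ge1$, with absolute constants,*
$$1-\kappa_l(0)\asymp l^{-2},\qquad\sum_{t=1}^k\pi_{l,t}\asymp l^{-2}\min(1,\sqrt k/l).$$

**Proof.** Let $s=\cos\theta_0\in[0,1)$ and $\theta_{i+1}=\Theta(\theta_i)$. By (6), $1/\theta_{i+1}-1/\theta_i\asymp1$. Hence $\theta_i\asymp\theta_0/(1+i\theta_0)$ and $\sum\theta_i^2\lesssim1$. Using (6) again,
$$\kappa_l'(s)=\prod_{i<l}(1-\theta_i/\pi)\asymp(\theta_l/\theta_0)^3\asymp(1+l\sqrt{1-s})^{-3}.$$
Integration gives the first claim, and also
$$S(j):=\sum_{t\ge1}\pi_{l,t}\Big(\frac j{j+1}\Big)^t\asymp l^{-2}\min(1,\sqrt j/l).$$
The upper bound in the second claim follows from $\sum_{t=1}^k\pi_{l,t}\le eS(k)$.

For $j\le l^2$, this upper bound shows that the terms with $t>Aj$ contribute at most $C\sum_{i\ge A}2^{-i}\sqrt{(i+1)j}/l^3$ to $S(j)$. This is at most $S(j)/2$ for a large absolute integer $A$. If $k\ge A$, the lower bound follows with $j=\min(\lfloor k/A\rfloor,l^2)$. If $k<A$, it follows from $\pi_{l,1}=\kappa_l'(0)\asymp l^{-3}$. $\square$

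### A.4 Proof of Theorem 2

We work in $L^2$ of the unit sphere $S^p$. The map $x\mapsto u=(1,x)/\|(1,x)\|$ sends $\mu$ to a measure with bounded density. Choose a smooth function $\omega$ on $S^p$ that equals $1/u_0$ on the support of this measure. Then $\phi(x)=g(u)$, where $g=\omega\,\sigma(z)$.

Let $P$ project onto the orthogonal complement of $\chi_2,\dots,\chi_m$. By (2), it suffices to bound $\mathrm E\|Pg\|^2$. For $\tilde e_0$, take the $\chi_i$ from the independent network and let $\mathcal F$ contain the lower layers of both networks. In either case, $g$ and $P$ are independent given $\mathcal F$.

Let $\delta=m^{-1/2}$, or $\delta=m^{-3/2}$ if all $a_l>3$. Let $\mathcal G$ be the event that the two errors in Lemma 3 are at most $\delta$ for all $u,u'$ and all $l<L$. If all weights are at most $m$ in absolute value, the $H^{(l)}$ have Lipschitz constants polynomial in $m$. A union bound over a net of polynomial size therefore gives $\Pr(\mathcal G^c)\le Ce^{-m^c}$. Since $\mathrm E\|g\|^4\lesssim1$, we may work on $\mathcal G$.

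Let $P_k$ project onto the spherical harmonics of degree at most $k$. Its rank is $O(k^p)$. Let $k_0$ be the largest power of two not exceeding $m^{1/p}$. Below, $1\le k\le k_0$, and sums over $k$ run over powers of two.

We use two known spectral facts.

- The eigenvalue of $\kappa(u^Tu')$ at an even degree $j$ is of order $(1+j)^{-p-3}$ (Bach, 2017a, Appendix D).
- The eigenvalue of $\kappa_L(u^Tu')$ at any degree $j$ is $O((1+j)^{-p-3})$ (Bietti and Bach, 2021).

**[Step 1] The covariance of the indicators.** Let $\hat K=\mathrm E[\chi\otimes\chi\mid\mathcal F]$. We show that
$$\|P_k\psi\|\lesssim k^{(p+1)/2}\langle\psi,\hat K\psi\rangle^{1/2}+k\delta\|\psi\|\qquad\text{for all }\psi.\tag{7}$$

Let $t_0=C_0k^2$ for a large constant $C_0$. Let $\hat A$ be $k^p$ times the average of the kernels $\cos^t\hat\theta_{L-1}$ over odd $t\in[t_0,2t_0]$. Define $A$ in the same way from $\theta_{L-1}$. All powers of $\cos\hat\theta_{L-1}$ are positive semidefinite, and the odd coefficients of $\arcsin$ are of order $t^{-3/2}$. Hence $\hat K\succeq ck^{-p-1}\hat A$.

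We have $\theta_{L-1}\asymp\|u-u'\|$, $\theta_{L-1}\le\pi/2$ and $t_0\delta^2\lesssim1$. The mean value theorem gives
$$|\cos^t\hat\theta_{L-1}-\cos^t\theta_{L-1}|\lesssim\delta\sqrt t\,e^{-ct\|u-u'\|^2}.$$
By Schur's test, $\|\hat A-A\|\lesssim k\delta$ and $\|\hat A\|\lesssim1$.

The operator $A$ is rotation invariant, with a nonnegative kernel. By Markov's inequality for polynomials, the normalized Gegenbauer polynomial of degree $j$ is at least $1-j^2(1-s)$ on $[-1,1]$. By the Funk–Hecke formula, the eigenvalues of $A$ at degrees $j\le k$ are thus at least $k^pt_0^{-p/2}(c-Ck^2/t_0)$. This is a positive constant for large $C_0$. So
$$\|P_k\psi\|\lesssim\|A\psi\|\le\|\hat A\|^{1/2}\langle\psi,\hat A\psi\rangle^{1/2}+Ck\delta\|\psi\|,$$
which proves (7).

**[Step 2] Smoothness of the target.** We show that
$$\mathrm E\big[\|(I-P_k)g\|^2;\mathcal G\big]\lesssim k^{-3}.\tag{8}$$

Put $u_\pm=u\cos h\pm e\sin h$, where $e$ is a uniform unit tangent vector at $u$. The heat operator $e^{\Delta/k^2}$ averages over $u_+$, for a random $h\in[0,\pi]$ that is independent of $(u,e)$ and has $\mathrm Eh^q\le C_qk^{-q}$. Its multipliers at degrees above $k$ are at most $1/e$.

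Let $DF=F(u_+)+F(u_-)-2\cos(h)F(u)$, which vanishes for linear $F$. Every node $\zeta$ satisfies
$$|D\sigma(\zeta)|\le|D\zeta|+\sum_\pm|\zeta(u_\pm)|\,I\{\zeta(u_\pm)\zeta(u)\le0\}.$$
Standard Gaussians at angle $\theta$ satisfy $\mathrm E[Z'^2;ZZ'\le0]\lesssim\theta^3$. Now induct over the layers, at each step retaining only the conditions of $\mathcal G$ on earlier layers. This gives $\mathrm E[(D\sigma(z))^2;\mathcal G]\lesssim(h+\delta)^3$.

Since $\omega$ is smooth, the same bound holds for $g(u_+)+g(u_-)-2g(u)$. Averaging bounds $\mathrm E[\|(I-e^{\Delta/k^2})g\|^2;\mathcal G]$ by $Ck^{-3}$, and (8) follows.

**[Step 3] Smoothness of an indicator.** For every positive integer $q$, we show that
$$\mathrm E\big[\|(I-P_k)\chi\|^{2q}\mid\mathcal F\big]\le C_qk^{-q}.\tag{9}$$
We use local nondeterminism, following Berman (1973).

We have
$$\|(I-P_k)\chi\|^2\lesssim\langle\chi,(I-e^{\Delta/k^2})\chi\rangle\le\Pr_{u,u_+}\{|z(u)|\le|z(u)-z(u_+)|\}.$$
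To bound the $q$th power, take independent pairs $(u_i,u_{i,+})$, $i\le q$, with steps $h_i$. Put $s=1/k+\max h_i$. Let $r_1=1$, and for $i>1$ let $r_i$ be the distance from $u_i$ to $\{\pm u_j:j<i\}$. Put $\mathcal I=\{i:r_i\ge k^{-1/p}\}$. Let $\Gamma$ be the conditional covariance of $Z=(z(u_i))_{i\in\mathcal I}$, and let $\Gamma_0=(\kappa_{L-1}(u_i^Tu_j))_{i,j\in\mathcal I}$.

Consider an even bump of height one supported within distance $r$ of $\pm u_i$. Its squared Sobolev norm of order $(p+3)/2$ is $O(r^{-3})$. By the first spectral fact, the same bound holds in the reproducing kernel space of $\kappa_{L-1}$. The reproducing property then gives $a^T\Gamma_0a\gtrsim r^3a_i^2$ whenever the bump vanishes at all other points where $a$ is nonzero. Consequently
$$\det\Gamma_0\gtrsim\prod_{i\in\mathcal I}r_i^3,\qquad\lambda_{\min}(\Gamma_0)\gtrsim k^{-3/p}\ge m^{-1/3}.$$
Since $\|\Gamma-\Gamma_0\|\lesssim m^{-1/2}$, we have $\Gamma\succeq\Gamma_0/2$ for large $m$.

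Let $W=\max_i|z(u_i)-z(u_{i,+})|/s$. These increments have standard deviation $O(s)$. Gaussian regression gives $W\le W'+C\|\Gamma^{-1/2}Z\|$, where $W'$ is sub-Gaussian and independent of $Z$. If $W\ge t$, then either $W'\ge t/2$ or the density at $Z$ is at most $Ce^{-ct^2}(\det\Gamma)^{-1/2}$. Summing over the dyadic ranges of $W$ gives
$$\Pr\{\|Z\|_\infty\le sW\}\lesssim s^{|\mathcal I|}(\det\Gamma)^{-1/2}\lesssim(ks)^q\prod_{i=1}^q\Big(k^{-1}r_i^{-3/2}+I(r_i<k^{-1/p})\Big).$$
Integrate over $u_q,\dots,u_1$ in turn. Each factor contributes $O(1/k)$ because $p>3/2$. Since $\mathrm E(ks)^q\lesssim1$, this proves (9).

**[Step 4] Sampling the indicators.** Fix $1\le J\le k_0$ and put $\lambda=J^{-p-1}$. Let $y=(\hat K+\lambda)^{-1/2}\chi$, and let $\ell=\|y\|^2$ be the leverage, as in Bach (2017b).

If $\langle\psi,(\hat K+\lambda)\psi\rangle\le\lambda$, then $\|\psi\|\le1$, and (7) gives $\|P_k\psi\|\lesssim k/J$ for $k\le J$. Decomposing $\chi$ into dyadic frequency bands, we get
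$$\sqrt{\lambda\ell}=\sup_\psi\langle\chi,\psi\rangle\lesssim\frac1J+\sum_{k\le J}\frac kJ\,\|(I-P_k)\chi\|.$$
Hence (9) gives $\mathrm E[\ell^q\mid\mathcal F]\le C_qJ^{pq}$ for every $q$.

We use the noncommutative Rosenthal inequality (Junge and Xu, 2008). For independent centered self-adjoint operators $X_i$ and $q\ge2$, it states that the Schatten norms satisfy
$$\mathrm E\Big\|\sum X_i\Big\|_q^q\le C_q\Big\{\mathrm{tr}\Big(\sum\mathrm EX_i^2\Big)^{q/2}+\sum\mathrm E\|X_i\|_q^q\Big\}.$$
Apply it, conditionally on $\mathcal F$, to
$$X=\frac1{m-1}\sum_{i=2}^m\big(y_i\otimes y_i-\mathrm E\,y\otimes y\big).$$

Split $\mathrm E[\ell\,y\otimes y]$ according to the events $\ell\le J^p$ and $2^{i-1}J^p<\ell\le2^iJ^p$ for $i\ge1$. Since $\mathrm E\,y\otimes y\preceq I$, the $i$th piece has operator norm at most $2^iJ^p$. By the moments of $\ell$, its trace is at most $C_b2^{-bi}J^{2p}$ for every $b$. The triangle inequality in the Schatten norm of order $q/2$ now gives $\mathrm{tr}(\mathrm E[\ell\,y\otimes y])^{q/2}\lesssim J^{p+pq/2}$.

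Let $N_J$ be the number of eigenvalues of $X$ below $-1/2$. Since $N_J\le2^q\|X\|_q^q$, we conclude that
$$\mathrm E[N_J\mid\mathcal F]\le C_qJ^p(J^p/m)^{q/2}.\tag{10}$$

Suppose that $\psi=P\psi$ and that $(\hat K+\lambda)^{1/2}\psi$ is orthogonal to these $N_J$ eigenvectors. Then
$$-\langle\psi,\hat K\psi\rangle\ge-\tfrac12\langle\psi,(\hat K+\lambda)\psi\rangle,$$
so $\langle\psi,\hat K\psi\rangle\le\lambda\|\psi\|^2$. By (7), on a subspace of codimension at most $N_J$ in the range of $P$,
$$\|P_k\psi\|\lesssim\big((k/J)^{(p+1)/2}+k\delta\big)\|\psi\|.\tag{11}$$

**[Step 5] Conclusion.** First let $J$ be a power of two of order $m^{1/p-\epsilon}$. By (10) with large $q$, we have $N_J=0$ outside an event of probability $O(m^{-10})$. Decompose $g$ into dyadic bands and use (8) and (11). Since $p\ge3$,
$$(\mathrm E\|Pg\|^2)^{1/2}\lesssim\sum_{k\le J}\big((k/J)^2+k\delta\big)k^{-3/2}+J^{-3/2}+m^{-2}\lesssim J^{-3/2}.$$
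As $\epsilon>0$ is arbitrary, the first assertion follows.

Now let all $a_l>3$, so that $\delta=m^{-3/2}$. The conditional covariance kernel $\mathrm E[g\otimes g\mid\mathcal F]$ is uniformly within $O(\delta)$ of $T=\omega(u)\omega(u')\kappa_L(u^Tu')/2$. Multiplication by $\omega$ is bounded on Sobolev spaces, so the second spectral fact gives
$$P_{k_0}TP_{k_0}\preceq C\sum_{k\le k_0}k^{-p-3}P_k.$$
Also $\|P_{k_0}PP_{k_0}\|_{HS}\lesssim\sqrt m$. By (8) and the conditional independence of $g$ and $P$,
$$\mathrm E[\|Pg\|^2;\mathcal G]\lesssim k_0^{-3}+\delta\sqrt m+\sum_{k\le k_0}k^{-p-3}\,\mathrm E[\mathrm{tr}(P_kP);\mathcal G].$$

For each $k$, take $J=k_0(k/k_0)^{1/8}$. By (11),
$$\mathrm{tr}(P_kP)\le N_J+Ck^p\big((k/J)^4+k^2\delta^2\big).$$
Using (10) with $q=48$, the $k$th summand is at most a constant times
$$k_0^{-3}\big\{(k/k_0)^{2p-3}+(k/k_0)^{1/2}\big\}+\delta^2/k.$$
The sum is $O(k_0^{-3})$, and $\delta\sqrt m=1/m\le m^{-3/p}$. $\square$

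### A.5 Proof of Theorem 3

Rescale by evaluating the network at $u=(1,x)/\sqrt{1+p/3}$. For independent inputs $x,x'$, the variables
$$u^Tu',\qquad\|u\|^2-1,\qquad\|u'\|^2-1\tag{12}$$
are bounded, and they are $O(p^{-1/2})$ in every $L^q$ with $q<\infty$. Put $s=u^Tu'/(\|u\|\|u'\|)$.

Let $\hat\Sigma$, $\hat T$ and $\hat K$ be the conditional expectations of $z\otimes z$, $2\phi\otimes\phi$ and $\chi\otimes\chi$ given $\mathcal F$. By Lemma 3 and the moment bounds, they differ from
$$\Sigma=\|u\|\|u'\|\kappa_{L-1}(s),\qquad T=\|u\|\|u'\|\kappa_L(s),\qquad K=\frac14+\frac{\arcsin\kappa_{L-1}(s)}{2\pi}$$
by $O(1/n)$ in mean square, uniformly in $(x,x')$. In particular,
$$\mathrm E\,\mathrm{Var}_\mu(f)\to1-\kappa_L(0)\le v,\qquad\text{where } v:=1-\kappa_{L-1}(0)\asymp L^{-2}.\tag{13}$$

#### A.5.1 Upper bound on the explained variance

Let $k=\lceil\alpha\rceil+2$ and $D=2k+1$, and let $\Lambda$ be the space of polynomials in $x$ of degree at most $D$. Let $U$ be the orthogonal complement of $\Lambda$ in
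$$\Lambda+\mathrm{span}\{q\chi_i:\deg q\le d,\ i\ge2\}.$$
It has dimension $M\lesssim mp^d$ and is independent of $z$ given $\mathcal F$. Put
$$S=\{z<0\},\qquad\mathcal N=\{qI_S:\deg q\le d\},\qquad\bar z=\int z\,d\mu,\qquad\tau=\bar z/\sqrt v,\qquad y=z-P_\Lambda z.$$
Then $V_d\subset\Lambda+U+\mathcal N$.

We use two inequalities of Carbery and Wright (2001), which hold on every convex body with absolute constants. First, $\|q\|_4\le C_1^D\|q\|_2$ for $q\in\Lambda$. Second, $\mu\{|q|\le t\|q\|_2\}\le Ct$ for nonzero affine $q$.

**[Step 1] The distribution of one node.** Given $\mathcal F$, $x$ and $x'$, the vector $(\bar z,\,z(x)-\bar z,\,z(x')-\bar z)$ is Gaussian. Its covariance tends in probability to $\mathrm{diag}(1-v,v,v)$.

Hence $\tau$ converges in law to $\tau_\infty\sim N(0,(1-v)/v)$. By a second-moment calculation, the distribution of $z-\bar z$ under $\mu$ converges in probability to $N(0,v)$. Its moments converge by uniform integrability. With $\Phi$ the standard normal distribution function,
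$$\mu(S)=\Phi(-\tau)+o_p(1),\qquad\Pr\{\|z-\bar z\|_4\le2\sqrt v\}\to1.\tag{14}$$

Next, let $z^{=t}$ be the component of order $t$ in the Hoeffding decomposition of $z$ under $\mu$. Obtain $x'$ from $x$ by resampling each coordinate independently with probability $1-\varrho$. Then
$$\sum_t\varrho^t\,\mathrm E\|z^{=t}\|^2=\mathrm Ez(x)z(x')\to\kappa_{L-1}(\varrho)\qquad(0\le\varrho\le1).$$
So $\mathrm E\|z^{=t}\|^2\to\pi_{L-1,t}$. The elements of $\Lambda$ have order at most $D$, and therefore
$$\liminf\mathrm E\|y\|^2\ge v_D:=\sum_{t>D}\pi_{L-1,t}>0.$$

By Gaussian regression, $\mathrm E[\|y\|^2\mid\bar z,\mathcal F]$ is an increasing function of $|\bar z|$. Symmetry and Chebyshev's association inequality, applied given $\mathcal F$, yield for every $\tau_0>0$
$$\liminf\mathrm E[\|y\|^2;\tau\ge\tau_0]\ge v_D\Pr\{\tau_\infty\ge\tau_0\}.\tag{15}$$

**[Step 2] The other nodes.** The kernels $\Sigma$ and $K$ are bounded functions of the variables (12), smooth near the origin. Their Taylor polynomials of order $k$ have degree at most $2k$ in $x$. The remainders are $O(p^{-(k+1)/2})$ in $L^4(\mu\otimes\mu)$. Since $U\perp\Lambda$ and $\|P_U\|_{HS}=\sqrt M$,
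$$\mathrm E\|P_Uz\|^2=\mathrm E\,\mathrm{tr}(P_U\hat\Sigma)\lesssim\sqrt{mp^d}\,\big(n^{-1/2}+p^{-(k+1)/2}\big)\to0.$$

Let $(q_a)$ be an orthonormal basis of the polynomials of degree at most $d$. The kernel $\sum_aq_a(x)q_a(x')$ equals $1$ for $d=0$ and $1+3x^Tx'$ for $d=1$. Its $L^4$ norm is $O(p^{d/2})$. Applying the same argument to its product with $\hat K$ gives
$$\mathrm E\sum_a\|P_U(q_aI_S)\|^2=\mathrm E\sum_a\|P_U(q_a\chi)\|^2\lesssim\sqrt{mp^{2d}}\,\big(n^{-1/2}+p^{-(k+1)/2}\big)\to0.$$

The second Carbery–Wright inequality gives $\|qI_S\|\ge c\mu(S)^{3/2}\|q\|$. By (14), $\mu(S)$ has a strictly positive limit in law. Thus
$$\|P_Uz\|=o_p(1),\qquad\sup_{0\ne h\in\mathcal N}\frac{\|P_Uh\|}{\|h\|}=o_p(1).\tag{16}$$

**[Step 3] The node's own indicator.** From here to the end of this subsection, all constants are absolute. Put $\eta=C_1^D\mu(S)^{1/4}$. Hölder's inequality gives $\|qI_S\|\le\eta\|q\|$ for $q\in\Lambda$. By duality, $\|P_\Lambda h\|\le\eta\|h\|$ for $h\in\mathcal N$.

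Fix any $\tau_0\ge C_2\sqrt D$ with $C_2$ large, and consider the event $\tau\ge\tau_0$. On it, (14) gives $\eta\le e^{-\tau^2/16}+o_p(1)$. Outside an event of vanishing probability, we also have $\eta\le1/4$ and
$$\|zI_S\|\le\|(z-\bar z)I_S\|\le2\eta\sqrt v,\qquad\|yI_S\|\le4\eta\sqrt v.$$

Let $Q=I-P_\Lambda-P_U$. By (16), with probability tending to one on this event, every $h\in\mathcal N$ satisfies $\|Qh\|\ge\|h\|/2$. Since $Qz=y-P_Uz$, it follows that
$$|\langle Qz,Qh\rangle|=|\langle Qz,h\rangle|\le2\big(\|yI_S\|+\|P_Uz\|\big)\|Qh\|.$$
Using $\phi=z-zI_S$, we obtain
$$\mathrm{dist}(\phi,V_d)\ge\mathrm{dist}(Qz,Q\mathcal N)-\|zI_S\|\ge\|y\|-10\eta\sqrt v-3\|P_Uz\|.$$

Square this inequality and use $\|y\|\le\|z-\bar z\|_4\le2\sqrt v$. Take expectations, using (15), (16) and the uniform integrability of $\|z\|^2$. With (2) and (13), this gives
$$\liminf\mathrm Ee_d\ge2\,\mathrm E\Big[\frac{v_D}{v}-Ce^{-\tau_\infty^2/16};\ \tau_\infty\ge\tau_0\Big].\tag{17}$$

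For large $\tau_0$ the right side is positive, which is the first claim in (i). For the second, take $\tau_0=C_2\sqrt D$. Lemma 4 gives $v_D/v\ge1-C\sqrt D/L$. Since $1-v\ge1/\pi$, the density of $\tau_\infty$ is at most $C\sqrt v\le C/L$. So the right side of (17) is at least $1-C\sqrt D/L$, and $D\asymp1+\alpha$. This proves (i).

#### A.5.2 Lower bound on the explained variance

Replacing $\phi$ by $\phi/\|u\|$ changes it by $o(1)$ in mean square. We may therefore take $T=\kappa_L(s)$. Let $k\ge1$ be the largest integer below $\alpha$, and put $T_0=\sum_{t\le k}\pi_{L,t}s^t$. This operator has rank $R=O(p^k)=o(m)$.

All Taylor coefficients of $K$ in $s$ are positive, because $\pi_{L-1,0}$ and $\pi_{L-1,1}$ are positive. Hence $T_0\preceq T$ and $T_0\preceq C_{\alpha,L}K$.

Let $\lambda=1/(m-1)$ and $A=\lambda(\hat K+\lambda)^{-1}$. Given $\mathcal F$, approximate a fixed function $g$ by
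$$\frac1{m-1}\sum_{i\ge2}\langle\chi_i,(\hat K+\lambda)^{-1}g\rangle\chi_i .$$
The squared bias is $\|Ag\|^2$. Since $\|\chi_i\|\le1$, the variance is at most $\lambda\langle g,\hat K(\hat K+\lambda)^{-2}g\rangle$. These two terms sum to $\langle g,Ag\rangle$. By (2),
$$\mathrm E\,\mathrm{dist}^2(f,V_0)\le\mathrm E\,\mathrm{tr}(\hat TA)+o(1).$$
The same holds when the indicators come from an independent network.

We have $\|I-A\|_{HS}^2\le\mathrm{tr}(\hat K)/\lambda\le m$, and therefore
$$\mathrm{tr}(\hat TA)\le\mathrm{tr}\,\hat T-\mathrm{tr}\,T_0+\mathrm{tr}(T_0A)+\sqrt m\,\|\hat T-T\|_{HS}.$$
The expectation of the last term is $O(\sqrt{m/n})=o(1)$.

Let $\Pi$ project onto the range of $AT_0$, which has dimension at most $R$. Since $A\hat KA\preceq\lambda I$,
$$\mathrm{tr}(AT_0A)\lesssim\mathrm{tr}(\Pi AKA\Pi)\le R\lambda+\sqrt R\,\|\hat K-K\|_{HS}.$$
The expectation of the right side tends to zero. By the Cauchy–Schwarz inequality and $\mathrm{tr}\,T_0\le1$, so does $\mathrm E\,\mathrm{tr}(T_0A)$.

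Finally, $\mathrm E\,\mathrm{tr}\,\hat T\to1$ and $\mathrm{tr}\,T_0=\sum_{t\le k}\pi_{L,t}$. By (13), Lemma 4 and $k\ge\alpha/2$,
$$\liminf\,(1-\mathrm Ee_0)\ge\frac{\sum_{t=1}^k\pi_{L,t}}{1-\kappa_L(0)}\ge c\min\Big(1,\frac{\sqrt\alpha}{L}\Big),$$
and likewise for $\tilde e_0$. This proves (ii). $\square$
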